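# An Analysis of Loss Functions for Categorical Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Categorical policy evaluation converges for all asynchronous Robbins–Monro step sizes when each estimate is mixed with its target (Rowland et al., 2018). Implementations instead take gradient steps on softmax logits, and one may hope that a well-chosen loss, such as the Cramér distance, retains the guarantee. We determine exactly which smooth proper losses do. With three or more atoms there is only one: the multiclass exponential loss, used with a scalar normalisation of the step. For every other loss, and every normalisation, we construct a tabular problem on which the algorithm almost surely fails to converge from almost every initialisation. The failure occurs even when states are sampled independently and uniformly, and all step sizes lie within a factor $1\pm\varepsilon$ of one common sequence, for arbitrarily small $\varepsilon>0$.

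## 1 INTRODUCTION

Categorical distributional reinforcement learning (CDRL) represents the law of the return by a probability vector on $K$ fixed atoms, and moves this vector towards a projected Bellman target (Bellemare et al., 2017). Rowland et al. (2018) showed that the projected Bellman operator contracts the Cramér distance. They also proved almost sure convergence of the *mixture update*, which takes a convex combination of estimate and target. Their theorem places no constraint on the relative rates at which states are updated. Sharp finite-sample rates for this update are now known (Kaya and Hashemi, 2026).

In practice the probability vector is a softmax, and its logits follow the gradient of a loss. Rowland et al. ask whether their guarantee extends to the Kullback–Leibler (KL) loss, and propose direct minimisation of the Cramér distance as a possible improvement. Later guarantees change either the parametrisation or the gradient. Lyle et al. (2019) relate the mixture update to a Cramér gradient step on cumulative probabilities, and show that other parametrisations change the learned means. Bellemare et al. (2019) prove convergence for a Cramér-type loss with linear outputs and no softmax. Closest to this work, Kastner et al. (2025) keep the logits and prove convergence of a preconditioned KL update. These results concern individual algorithms, and do not determine which losses are compatible with the softmax.

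We answer this question for all smooth proper losses at once. For $K\ge3$, we show that: (i) the guarantee of Rowland et al. holds for normalised gradient steps on the multiclass exponential loss of Zhu et al. (2009); and (ii) it fails for every other loss, including the Cramér loss, under arbitrarily small fluctuations of the step sizes.

The gradient of the exponential loss turns out to be a preconditioned KL gradient, so (i) is close in spirit to Kastner et al. (2025). Our main contribution is (ii). It is classical that an iteration can converge synchronously and fail under a suitable asynchronous schedule (Chazan and Miranker, 1969), and that temporal-difference learning can diverge when states share a nonlinear parametrisation (Tsitsiklis and Van Roy, 1997). In our examples the states share no parameters, and the schedule is as close to uniform as one likes.

Section 2 fixes notation, and Section 3 describes the family of algorithms. Section 4 develops the analysis and ends with the classification. Full proofs are in the appendix.

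## 2 BACKGROUND

### 2.1 The projected Bellman operator

Fix a finite Markov decision process (MDP), a policy, and a discount factor $\gamma\in[0,1)$. We refer to state-action pairs simply as states $x\in\mathcal X$. Each state generates a random reward and successor $(r,x')$.

Fix atoms $z_1<\dots<z_K$ with equal spacing $\Delta$. We identify distributions on the atoms with points of the simplex $\mathcal P\subset\mathbb R^K$, whose relative interior is $\mathcal P^\circ$. Differences of distributions lie in $V=\{v\in\mathbb R^K:\sum_kv_k=0\}$. The Cramér norm and the supremum-Cramér metric are
$$\|v\|_{\ell_2}^2=\Delta\sum_{k<K}(v_1+\dots+v_k)^2,\qquad \overline\ell_2(\eta,\eta')=\max_x\|\eta(x)-\eta'(x)\|_{\ell_2}.$$

The projection $\Pi_{\mathcal C}$ clips a point mass to $[z_1,z_K]$ and then splits it between the two adjacent atoms so as to preserve its mean. Let $M_{r,\gamma}$ be the matrix whose $k$th column is $\Pi_{\mathcal C}\delta_{r+\gamma z_k}$. It is continuous in $(r,\gamma)$. The projected Bellman operator is
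$$(\Pi_{\mathcal C}\mathcal T\eta)(x)=\mathbb E[M_{r,\gamma}\,\eta(x')\mid x].$$
Rowland et al. (2018, Propositions 1 and 2 and their proofs) show that
$$\|M_{r,\gamma}v\|_{\ell_2}^2\le\gamma\|v\|_{\ell_2}^2\qquad(v\in V).\tag{1}$$
Hence $\Pi_{\mathcal C}\mathcal T$ is a $\sqrt\gamma$-contraction in $\overline\ell_2$, with a unique fixed point $\eta_{\mathcal C}\in\mathcal P^{\mathcal X}$.

### 2.2 The mixture update

At time $t$, a state $x_t$ and a step size $\alpha_t(x_t)\in[0,1]$ are chosen, possibly depending on the past. We put $\alpha_t(x)=0$ for $x\ne x_t$. A fresh transition $(r_t,x_t')$ from $x_t$ then gives the target $u_t=M_{r_t,\gamma}\,\eta_t(x_t')$.

**Definition 1.** These choices form a *Robbins–Monro schedule* if, for some constant $C$ and all $x$, almost surely $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2<C$.

Theorem 1 of Rowland et al. (2018) states that the update $\eta_{t+1}(x)=\eta_t(x)+\alpha_t(x)(u_t-\eta_t(x))$ converges almost surely to $\eta_{\mathcal C}$, for every MDP, initialisation and Robbins–Monro schedule.

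## 3 CATEGORICAL POLICY EVALUATION WITH A GENERAL LOSS

### 3.1 Parametrisation and losses

Adding a constant to all logits has no effect, so we take logits $\theta\in V$. The softmax $\sigma:V\to\mathcal P^\circ$ is a diffeomorphism. At $p=\sigma(\theta)$ its derivative is $J(p)=\operatorname{diag}(p)-pp^\top$, which is positive definite on $V$.

A loss used with sampled targets should be *proper*, meaning that its expectation is minimised at the mean target. Up to terms that do not involve the prediction, differentiable proper scoring rules are Bregman divergences (Savage, 1971). We work with the smooth, nondegenerate ones.

**Definition 2.** A *loss* is a function
$$L_\psi(u,p)=-\psi(p)-\langle\nabla\psi(p),u-p\rangle,\qquad u\in\mathcal P,\ p\in\mathcal P^\circ,$$
where $\psi\in C^\infty(\mathcal P^\circ)$ has a positive definite Hessian $\Psi(p):V\to V$ at every $p$.

The KL loss has $\psi=\sum_kp_k\log p_k$ and $\Psi=J^{-1}$. We call a loss *quadratic* if $\Psi$ is constant. Examples are the squared Cramér distance, the Brier score, and the squared maximum mean discrepancy of any strictly positive definite kernel.

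### 3.2 Gradient updates

We allow the step to be rescaled by a *gain*, which is any smooth function $w:\mathcal P^\circ\to(0,\infty)$. Plain gradient descent has $w\equiv1$.

> **Algorithm 1.** Maintain logits $\theta_t(x)\in V$ and estimates $\eta_t(x)=\sigma(\theta_t(x))$. At time $t$:
>
> 1. Sample $(r_t,x_t')$ from $x_t$, and set $u_t=M_{r_t,\gamma}\,\eta_t(x_t')$ and $p=\eta_t(x_t)$.
> 2. Set $\theta_{t+1}(x_t)=\theta_t(x_t)+\alpha_t(x_t)\,w(p)\,J(p)\Psi(p)(u_t-p)$.
> 3. Leave the other logits unchanged.

Step 2 is a gradient step, since $\nabla_\theta L_\psi(u,\sigma(\theta))=-J\Psi(u-p)$. To first order it moves $p$ in the direction $G(p)(u_t-p)$, where
$$G(p)=w(p)\,J(p)^2\,\Psi(p).\tag{2}$$
As a product of two positive definite operators on $V$, $G(p)$ is diagonalisable with positive eigenvalues. A *spectral projection* of $G(p)$ is a sum of some of its eigenprojections.

### 3.3 The exponential loss

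Let $m(p)=(p_1\cdots p_K)^{1/K}$ and $\psi_0=-Km$. For $\theta\in V$ we have $e^{-\theta_k}=m/p_k$, and so
$$L_{\psi_0}(u,\sigma(\theta))=\sum_ku_ke^{-\theta_k}.$$
Let $Q$ be the orthogonal projection onto $V$. Then $J^{-1}v=Q(v/p)$, with division taken coordinatewise. The gradient of the last display on $V$ is $-mQ(u/p)=-mJ^{-1}(u-p)$. The Hessian of $\psi_0$ is therefore
$$\Psi_0=mJ^{-2}.\tag{3}$$
We call a loss *exponential* if $\psi$ is a positive multiple of $\psi_0$ plus an affine function.

## 4 CONVERGENCE ANALYSIS

We first show that the eigenspaces of $G(p)$ move with $p$ unless the loss is exponential. We then turn any such movement, however slight, into an instability of the linearised algorithm. Finally we pass to the sample-based algorithm.

### 4.1 Softmax geometry

**Lemma 1.** *Let $K\ge3$, and suppose the loss is not exponential. Then there are an affinely parametrised segment $p(s)\in\mathcal P^\circ$, $|s|\le s_0$, and a smooth family of spectral projections $E(s)$ of $G(p(s))$, such that $E'(0)\neq0$. For the KL loss and for quadratic losses, we may arrange that $E'(0)$ is diagonalisable with real spectrum and has a simple positive eigenvalue.*

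### 4.2 Linearised dynamics

Suppose state $x$ is updated at rate $a_x(\tau)$ at time $\tau$. Linearising the mean dynamics at $\eta_{\mathcal C}$ gives the following equation for the errors $v_x\in V$:
$$\dot v_x=a_x(\tau)\,G(\eta_{\mathcal C}(x))\big(\mathbb E[M_{r,\gamma}v_{x'}\mid x]-v_x\big).\tag{4}$$
We design this system at $\gamma=1$ and introduce discounting afterwards. For $j\in\{-1,0,1\}$, let $S_j=M_{j\Delta,1}$. This matrix moves each atom $j$ places, stopping at the ends of the support.

**Definition 3.** An *$\varepsilon$-network* is a finite set of nodes. Each node $x$ has a label $p_x\in\mathcal P^\circ$, a speed $\kappa_x>0$, a smooth $\pi$-periodic modulation $a_x:\mathbb R\to[1-\varepsilon,1+\varepsilon]$, and edge weights $c_{xyj}\ge0$. We require
$$b_x:=p_x-\sum_{y,j}c_{xyj}S_jp_y\ \ge\ 0\quad\text{coordinatewise}.\tag{5}$$
The dynamics of the network are
$$\dot v_x=\kappa_xa_x(\tau)\,G(p_x)\Big(\sum_{y,j}c_{xyj}S_jv_y-v_x\Big).\tag{6}$$
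The network is *transient* if the matrix $(\sum_jc_{xyj})_{x,y}$ has spectral radius less than one.

Summing the coordinates in (5) gives $\sum_{y,j}c_{xyj}+\sum_kb_{x,k}=1$. Thus $c_{xyj}$ can be read as the probability of moving to $y$ with reward $j\Delta$, and $b_{x,k}$ as the probability of stopping with payoff $z_k$. The labels then solve the projected Bellman equation.

**Proposition 1.** *Let $K\ge3$, let the loss be non-exponential, and let $w$ be any gain. For every $\varepsilon\in(0,1)$ there are $\lambda>0$ and a transient $\varepsilon$-network for which (6) has a nonzero solution with*
$$v(\tau+\pi)=-e^{\lambda\pi}v(\tau).$$
*For the KL loss and for quadratic losses, only edges with $j=0$ are needed.*

The construction has three ingredients. First, a long chain of nodes with a common label $p$ acts as a delay line, along which the eigencomponents of $G(p)$ travel at different speeds. Small modulations accumulate along the chain, and allow each eigencomponent of a periodic error signal to be re-timed independently.

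Second, re-timing at one label cannot amplify indefinitely, because it preserves a box aligned with the eigenspaces. Moving the label by $h$ tilts this box, and re-timing then gains an amount of order $h$.

Third, a prescribed move of the label costs a stopping probability of order $h$ in (5), which could cancel the gain. However, (5) allows the label to follow a *martingale* at no cost. A random walk with $T/h$ steps of size $h$ barely moves the label, yet collects a gain at every step.

### 4.3 Stochastic approximation

For the exponential loss, (3) shows that $G$ is scalar. The algorithm is then a mixture update to first order, and a suitable gain controls the remainder.

**Theorem 1.** *Take $\psi=\psi_0$ and $w(\sigma(\theta))=1/\sum_ke^{-\theta_k}$. For every MDP, all initial logits and every Robbins–Monro schedule, Algorithm 1 satisfies $\overline\ell_2(\eta_t,\eta_{\mathcal C})\to0$ almost surely.*

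For every other loss, the instability in Proposition 1 survives discounting, nonlinearity and sampling noise.

**Theorem 2.** *Let $K\ge3$, let the loss be non-exponential, let $w$ be any gain, and let $\varepsilon\in(0,1)$. For every $\gamma<1$ sufficiently close to $1$, there are a finite MDP with one action and discount factor $\gamma$, and a constant $\rho>0$, with the following property.*

*Let $\alpha_t\in(0,\frac12]$ be any deterministic sequence with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. Then there are deterministic numbers*
$$\bar\alpha_t(x)\in[(1-\varepsilon)\alpha_t,\ (1+\varepsilon)\alpha_t]$$
*such that Algorithm 1, with independent uniform states $x_t$ and step sizes $\bar\alpha_t(x_t)$, satisfies*
$$\limsup_{t\to\infty}\overline\ell_2(\eta_t,\eta_{\mathcal C})\ge\rho\quad\text{almost surely}$$
*for Lebesgue-almost every $\theta_0\in V^{\mathcal X}$.*

*For the KL loss and for quadratic losses, including the Cramér loss, all rewards can be taken in $[(1-\gamma)z_1,(1-\gamma)z_K]$, so that no target is ever clipped.*

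The schedules in Theorem 2 are Robbins–Monro schedules, so the two theorems give a complete classification.

**Corollary 1.** *Let $K\ge3$. A loss admits a gain for which Algorithm 1 converges almost surely to $\eta_{\mathcal C}$, for every MDP, initialisation and Robbins–Monro schedule, if and only if it is exponential.*

## 5 DISCUSSION

Theorem 2 shows that contractivity of the projected operator does not transfer to gradient updates, even when the loss is the square of the metric in which the operator contracts.

### 5.1 The role of the discount factor

For the Cramér loss, linear instability under small fluctuations requires a discount factor near one. Suppose $|a_x-1|\le\varepsilon$ in (4) and $\gamma':=\gamma\frac{1+\varepsilon}{1-\varepsilon}<1$. Let $P$ be the transition matrix and put $\mu=\mathbf 1^\top(I-\gamma'P)^{-1}$. Each $G_x=G(\eta_{\mathcal C}(x))$ is self-adjoint and positive definite for the Cramér inner product. By (1) and Jensen's inequality,
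$$\frac{d}{d\tau}\sum_x\mu_x\langle v_x,G_x^{-1}v_x\rangle_{\ell_2}\le\sum_x\mu_xa_x\Big(\gamma\sum_yP_{xy}\|v_y\|_{\ell_2}^2-\|v_x\|_{\ell_2}^2\Big)\le-(1-\varepsilon)\sum_x\|v_x\|_{\ell_2}^2.$$
So (4) is stable whenever $\gamma<\frac{1-\varepsilon}{1+\varepsilon}$. In particular it is stable for every $\gamma<1$ when $\varepsilon=0$. Our construction shows that no positive tolerance $\varepsilon$ works for all $\gamma$.

### 5.2 Other parametrisations

The specific form of the softmax enters the proof of Theorem 2 only through Lemma 1. For another smooth parametrisation of $\mathcal P^\circ$ with invertible Jacobian $J$, one has $G=wJJ^\top\Psi$, and the same proof applies whenever a smooth spectral projection of $G$ is non-constant. Loss and parametrisation must therefore be chosen together. The Cramér loss with cumulative probabilities and the exponential loss with logits are two pairs that make $G$ scalar.

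## 6 CONCLUSION

The convergence theorem of Rowland et al. (2018) extends to gradient descent on softmax logits for exactly one smooth proper loss. Every other loss can be destabilised by arbitrarily small step-size fluctuations.

The construction is not quantitative: we give no bounds on the number of states, on $1-\gamma$, or on $\rho$. It also does not decide global convergence when the relative update rates are exactly constant. Whether the exponential loss is useful with function approximation is a question for experiment.

## References

- Bellemare, M. G., Dabney, W., and Munos, R. (2017). A distributional perspective on reinforcement learning. *ICML*.
- Bellemare, M. G., Le Roux, N., Castro, P. S., and Moitra, S. (2019). Distributional reinforcement learning with linear function approximation. *AISTATS*.
- Chazan, D. and Miranker, W. (1969). Chaotic relaxation. *Linear Algebra and its Applications*, 2.
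- Jurdjevic, V. and Sussmann, H. J. (1972). Control systems on Lie groups. *Journal of Differential Equations*, 12.
- Kastner, T., Rowland, M., Tang, Y., Erdogdu, M. A., and Farahmand, A.-M. (2025). Categorical distributional reinforcement learning with Kullback-Leibler divergence: Convergence and asymptotics. *ICML*.
- Kato, T. (1966). *Perturbation Theory for Linear Operators*. Springer.
- Kaya, E. C. and Hashemi, A. (2026). A sharp finite-iteration theory for asynchronous categorical distributional temporal-difference learning. arXiv:2605.06866.
- Lee, J. D., Simchowitz, M., Jordan, M. I., and Recht, B. (2016). Gradient descent only converges to minimizers. *COLT*.
- Li, J.-S. and Khaneja, N. (2006). Control of inhomogeneous quantum ensembles. *Physical Review A*, 73.
- Lyle, C., Castro, P. S., and Bellemare, M. G. (2019). A comparative analysis of expected and distributional reinforcement learning. *AAAI*.
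- Rowland, M., Bellemare, M. G., Dabney, W., Munos, R., and Teh, Y. W. (2018). An analysis of categorical distributional reinforcement learning. *AISTATS*.
- Savage, L. J. (1971). Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66.
- Tsitsiklis, J. N. (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16.
- Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42.
- Zhu, J., Zou, H., Rosset, S., and Hastie, T. (2009). Multi-class AdaBoost. *Statistics and Its Interface*, 2.

# Appendix

## 7 Supporting results

Fix $\varepsilon\in(0,1)$. Let $\mathcal S$ be the space of continuous $f:\mathbb R\to V$ with $f(\tau+\pi)=-f(\tau)$, under the supremum norm.

Consider one node with label $p$, speed $\kappa$ and modulation $a$. Write $G(p)=\sum_{i=1}^ng_iE_i$, with distinct eigenvalues $g_i>0$ and eigenprojections $E_i$. Let $\varphi_s$ be the flow of $d\tau/ds=1/a(\tau)$. For $f\in\mathcal S$, the equation $\dot v=\kappa aG(p)(f-v)$ has a unique solution in $\mathcal S$, namely
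$$(Rf)(\tau)=\sum_i\int_0^\infty e^{-y}\,E_if\big(\varphi_{-y/(\kappa g_i)}(\tau)\big)\,dy.\tag{7}$$
The operator $R$ is compact by the Arzelà–Ascoli theorem, and $R\to I$ strongly as $\kappa\to\infty$.

A *filter from $q$ to $p$* is an acyclic $\varepsilon$-network with an output node labelled $p$ and an additional input vertex labelled $q$. The input vertex may occur as $y$ in (5) and (6), and its value is a prescribed signal $f\in\mathcal S$. Solving (6) node by node defines the *transfer operator*, which sends $f$ to the signal at the output node.

Let $\mathcal R(q,p)$ be the closure of the set of these operators in the topology of uniform convergence on compact subsets of $\mathcal S$. We use three rules.

- **(R1)** $\mathcal R(q,p)$ is closed under strong limits of sequences, and $I\in\mathcal R(p,p)$.
- **(R2)** If $\mathcal A\in\mathcal R(q,p)$ and $\mathcal B\in\mathcal R(p,p')$, then $\mathcal B\mathcal A\in\mathcal R(q,p')$.
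- **(R3)** If $\mathcal A_i\in\mathcal R(q,q_i)$, $c_i\ge0$ and $\sum_ic_iS_{j_i}q_i\le p$ for a finite family, then $\sum_ic_iS_{j_i}\mathcal A_i\in\mathcal R(q,p)$. In particular $\mathcal R(q,p)$ is convex.

Rule (R1) follows from the Banach–Steinhaus theorem and $R\to I$. For (R2), place filters in series and note that composition is separately continuous. For (R3), place filters in parallel, feed them into a new node labelled $p$, and let its speed tend to infinity.

Identify $\tau$ with the ray through $(\cos\tau,\sin\tau)$. Signals are then odd functions on $\mathbb R^2\setminus\{0\}$ that are constant on rays, so $f\circ A\in\mathcal S$ for $A\in SL_2(\mathbb R)$. The next proof borrows two devices from geometric control: recurrence in compact groups (Jurdjevic and Sussmann, 1972), and the use of brackets to generate powers of a dispersion parameter (Li and Khaneja, 2006).

**Lemma 2.** *For all $\mathbf A=(A_1,\dots,A_n)\in SL_2(\mathbb R)^n$, the operator $\mathcal U(\mathbf A)f=\sum_iE_i\,f\circ A_i$ belongs to $\mathcal R(p,p)$.*

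*Proof.* The map $\mathcal U$ is strongly continuous, and $\mathcal U(\mathbf A)\mathcal U(\mathbf B)=\mathcal U(\mathbf B\mathbf A)$. By (R1) and (R2),
$$H=\{\mathbf A:\ \mathcal U(\mathbf A),\,\mathcal U(\mathbf A^{-1})\in\mathcal R(p,p)\}$$
is a closed subgroup of $SL_2(\mathbb R)^n$. Let $\mathfrak h$ be its Lie algebra.

Take $X\in\mathfrak{sl}_2$ close to $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. The flow $e^{sX}$ turns the ray through $y=(\cos\tau,\sin\tau)$ with angular velocity $\det(y,Xy)$. This function of $\tau$ is $\pi$-periodic and close to $1$. Its reciprocal is thus an admissible modulation, whose flow $\varphi_s$ acts on rays as $e^{sX}$.

Place $N$ nodes with this modulation, label $p$ and speed $N/T$ in series. By (7), the transfer operator is
$$f\mapsto\sum_iE_i\,\mathbb E\big[f\circ\varphi_{-T\bar Y_N/g_i}\big],$$
where $\bar Y_N$ is the mean of $N$ independent standard exponential variables. By the law of large numbers and uniform continuity of $f$, it converges strongly to $\mathcal U\big((e^{-TX/g_i})_i\big)$. This limit therefore lies in $\mathcal R(p,p)$ for every $T\ge0$.

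Since $\det X>0$, the tuples $(e^{-TX/g_i})_i$ lie in a compact group. A closed subsemigroup of a compact group is a group, so the same conclusion holds for $T<0$. Hence $(X/g_i)_i\in\mathfrak h$ for an open set of $X$, and by linearity for all $X\in\mathfrak{sl}_2$.

Because $[\mathfrak{sl}_2,\mathfrak{sl}_2]=\mathfrak{sl}_2$, repeated brackets give $(X/g_i^{\,l})_i\in\mathfrak h$ for all $l\ge1$ and all $X$. The Vandermonde matrix $(g_i^{-l})_{1\le i,l\le n}$ is invertible, so $\mathfrak h=\mathfrak{sl}_2^n$. As $SL_2(\mathbb R)^n$ is connected, it equals $H$. ∎

Define the trapezoidal wave
$$\chi(\tau)=\frac2\pi\int_{-\pi/4}^{\pi/4}\operatorname{sign}\cos(\tau-\phi)\,d\phi.$$
It equals $1$ on $[-\frac\pi4,\frac\pi4]$ and satisfies $\chi(\tau+\pi)=-\chi(\tau)$. Its translates by multiples of $\frac\pi2$ take all four patterns of values $(\pm1,\pm1)$ at the two times $-\frac\pi4$ and $\frac\pi4$.

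**Lemma 3.** *Let $E$ be a spectral projection of $G(p)$, and let $\bar E=I-E$. For all real $\tau_1,\tau_2,\phi_1,\phi_2$, the operator*
$$f\mapsto\chi(\cdot-\phi_1)\,Ef(\tau_1)+\chi(\cdot-\phi_2)\,\bar Ef(\tau_2)$$
*belongs to $\mathcal R(p,p)$.*

*Proof.* Let $O_\phi$ be rotation by $\phi$, and let $D_N=\operatorname{diag}(N,1/N)$. Apply Lemma 2 with $A_i=O_{\tau_1}D_NO_{-\phi_1-\phi}$ on the eigenspaces that make up $E$, and $A_i=O_{\tau_2}D_NO_{-\phi_2-\phi}$ on the others. Average over $\phi\in[-\frac\pi4,\frac\pi4]$. The average is a strong limit of Riemann sums, so it lies in $\mathcal R(p,p)$.

As $N\to\infty$, the function $f\circ(O_{\tau_l}D_N)$ converges boundedly and almost everywhere to $f(\tau_l)\operatorname{sign}\cos(\cdot)$. It therefore converges in $L^1$ of the circle, and its moving average converges uniformly. Rule (R1) completes the proof. ∎

For a linear map $A:V\to V$, define the operator $[A]$ on $\mathcal S$ by
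$$([A]f)(\tau)=\chi(\tau)\,Af(0).$$
Then $[A][B]=[AB]$, and Lemma 3 gives $[\pm I]\in\mathcal R(p,p)$.

**Lemma 4.** *Let $p(s)$ and $E(s)$ be as in Lemma 1, and put $q=p(0)$. For $\omega\in\{0,1\}$, let $Y(s)=E(s)E'(s)+\omega\bar E(s)E'(s)$. Then*
$$\big[\tfrac12\exp(TY(0))\big]\in\mathcal R(q,q)\qquad\text{for every }T\ge0.$$

*Proof.* Shrink $s_0$ so that $p(s)\ge q/2$ for $|s|\le s_0$. By (R3), $[\frac12I]\in\mathcal R(q,p(s))$ for these $s$. Let $h=s_0/N$ for an integer $N$, and work on the grid $h\mathbb Z\cap[-s_0,s_0]$.

*One step.* For an interior grid point $s$ and $\iota=\pm1$, write $s_\iota=s+\iota h$ and define
$$\Phi_\iota(s)=E(s)\big(E(s_\iota)-\iota\bar E(s_\iota)\big)+\bar E(s)\big(\omega\iota E(s_\iota)+\bar E(s_\iota)\big).$$
We claim that
$$[A_\iota]\in\mathcal R(q,p(s_\iota))\text{ for }\iota=\pm1\quad\Longrightarrow\quad\Big[\tfrac12\sum_\iota\Phi_\iota(s)A_\iota\Big]\in\mathcal R(q,p(s)).\tag{8}$$
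By Lemma 3 and convexity, $\mathcal R(p(s_\iota),p(s_\iota))$ contains an operator that sends $f$ to a signal with the values
$$\big(E(s_\iota)-\iota\bar E(s_\iota)\big)f(0)\ \text{ at }-\tfrac\pi4,\qquad\big(\omega\iota E(s_\iota)+\bar E(s_\iota)\big)f(0)\ \text{ at }\tfrac\pi4.$$
Apply it after $[A_\iota]$. Next average the two branches with weights $\frac12$, which (R3) permits because $p(s)=\frac12\sum_\iota p(s_\iota)$. Finally apply the operator
$$f\mapsto\chi\cdot\big(E(s)f(-\tfrac\pi4)+\bar E(s)f(\tfrac\pi4)\big)$$
from Lemma 3. This proves (8).

*Iteration.* Put $A_0(s)=I$ and $A_l(\pm s_0)=I$. At interior points put
$$A_{l+1}(s)=\tfrac12\sum_\iota\Phi_\iota(s)A_l(s_\iota).$$
By (8) and induction, $[\frac12A_l(s)]\in\mathcal R(q,p(s))$ for all $l$ and $s$.

*The limit.* We have
$$\Phi_\iota(s)=I-(1+\iota)E(s)\bar E(s_\iota)+(\omega\iota-1)\bar E(s)E(s_\iota).$$
Also $E(s)\bar E(s_\iota)=-\iota hEE'+O(h^2)$ and $\bar E(s)E(s_\iota)=\iota h\bar EE'+O(h^2)$. Therefore
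$$\Phi_\iota(s)=I+hY(s)+\iota h(E-\bar E)E'+O(h^2).$$
Let $Z(t,s)=\exp(tY(s))$. Terms that are odd in $\iota$ cancel on averaging, so uniformly for $t\le T$,
$$\tfrac12\sum_\iota\Phi_\iota(s)Z(t,s_\iota)=Z(t+h,s)+O(h^2).$$
Put $\delta_l(s)=\|A_l(s)-Z(lh,s)\|$ for $lh\le T$. Then $\delta_0=0$. For a constant $c$ independent of $h$, we have $\delta_l(\pm s_0)\le cs_0^2$, and at interior points
$$\delta_{l+1}(s)\le(1+ch)\,\tfrac12\sum_\iota\delta_l(s_\iota)+ch^2.$$
Since $\frac12\sum_\iota s_\iota^2=s^2+h^2$, induction gives
$$\delta_l(s)\le c(1+ch)^l(s^2+2lh^2).$$
At $s=0$ and $l=\lfloor T/h\rfloor$ this is $O(h)$. Letting $h\to0$ proves the lemma. ∎

## 8 Proofs of results in Section 4

### 8.1 Proof of Lemma 1

Suppose first that $G(p)$ is scalar for every $p$. By (2) and (3), $\Psi=\beta\Psi_0$ for a smooth positive function $\beta$. Symmetry of the third derivatives of $\psi$ and $\psi_0$ gives
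$$(\partial_u\beta)\,\Psi_0v=(\partial_v\beta)\,\Psi_0u\qquad(u,v\in V).$$
Since $\dim V\ge2$, for each $u\ne0$ we can choose $v$ independent of $u$. As $\Psi_0$ is invertible, $\partial_u\beta=0$. So $\beta$ is constant and the loss is exponential, contrary to assumption.

Hence $G$ has at least two distinct eigenvalues at some point. Integrating the resolvent around one of them gives a smooth family of spectral projections $E(p)\ne0,I$ on a ball. We show that no such family is constant. It then has a nonzero derivative along some segment, as required.

Suppose $E$ is constant, and choose nonzero vectors $f\in\operatorname{ran}E^\top$ and $g\in\ker E^\top$ in $V$. The operator $G^\top=w\Psi J^2$ is self-adjoint for the inner product $\langle J\cdot,J\cdot\rangle$, and hence so is $E^\top$. Therefore
$$\langle J(p)f,J(p)g\rangle=0$$
on the ball. The left side is a polynomial in $p$, so it vanishes on all of $\mathcal P$. At $p=\frac12(\delta_{z_i}+\delta_{z_j})$ this says
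$$(f_i-f_j)(g_i-g_j)=0.$$
Choose $i,j$ with $f_i\ne f_j$, so that $g_i=g_j$. Every $f_k$ differs from at least one of $f_i$ and $f_j$, so every $g_k$ equals $g_i$. A constant vector in $V$ is zero, which is a contradiction.

For the KL loss and for quadratic losses, $G/w$ equals $J$ and $J^2\Psi$ respectively. Both extend continuously to the midpoint of an edge of $\mathcal P$, where they have rank one and positive trace. At nearby interior points the largest eigenvalue is therefore simple, and we take $E$ to be its eigenprojection.

In these cases $G$ is self-adjoint for an inner product that does not depend on $p$, namely $\langle\cdot,\cdot\rangle$ or $\langle\Psi\cdot,\cdot\rangle$. In that inner product, $E(s)=y(s)y(s)^*$ for a smooth unit vector $y(s)$. At $s=0$ we get $E'=y'y^*+y(y')^*$, with $y'\perp y$ and $y'\neq0$. This operator is self-adjoint, and its nonzero eigenvalues are $\pm\|y'\|$, both simple. ∎

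### 8.2 Proof of Proposition 1

**Step 1: a map with a large eigenvalue.** We find $A$ with $[A]\in\mathcal R(q,q)$ that has an algebraically simple real eigenvalue greater than one.

For the KL loss and for quadratic losses, take $\omega=1$ in Lemma 4. Then $A=\frac12\exp(TE'(0))$ works for large $T$. Lemmas 2–4 use only edges with $j=0$, so in this case the whole proof takes place among such networks.

In general, one of $EE'$ and $\bar EE'$ is nonzero at $s=0$. Exchanging $E$ and $\bar E$ if necessary, assume $B=E(0)E'(0)\ne0$. Differentiating $E^2=E$ gives $EE'E=0$, so $B^2=0$. Lemma 4 with $\omega=0$ then gives $[\frac12(I+TB)]\in\mathcal R(q,q)$.

The vectors $d_i=\delta_{z_i}-\delta_{z_{i+1}}$, $1\le i<K$, form a basis of $V$. We have $S_{\pm1}d_i=d_{i\pm1}$, with the convention $d_0=d_K=0$. The product
$$W=S_{-1}^{\,K-1-k}\,S_1^{\,K-2}\,S_{-1}^{\,i-1}$$
therefore sends $d_i$ to $d_k$ and annihilates the other basis vectors. Choose $i$ and $k$ so that $\operatorname{tr}(BW)\ne0$, and let $l$ be the number of factors in $W$.

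With $c=\min_kq_k$, rule (R3) gives $cS_{\pm1}\in\mathcal R(q,q)$. Hence $[A]\in\mathcal R(q,q)$ for
$$A=\pm\tfrac12c^{\,l}(I+TB)W.$$
This map has rank one. For a suitable sign and large $T$ its trace exceeds one, and the trace is the required eigenvalue.

**Step 2: a finite filter.** We use the following standard fact. An isolated, algebraically simple eigenvalue of a bounded operator persists, and varies continuously, under small perturbations in norm (Kato, 1966, Chapter IV). If the operators and the eigenvalue are real, it remains real by conjugation symmetry.

Let $R$ be the operator (7) of a node labelled $q$. The range of $[A]R$ lies in $\{\chi v:v\in V\}$. Its restriction to this space tends to $A$ as the speed of the node tends to infinity. Fix a speed for which $[A]R$ has a simple real eigenvalue greater than one.

Since $R$ is compact, the definition of $\mathcal R(q,q)$ provides transfer operators $\mathcal F$ with $\|\mathcal FR-[A]R\|$ arbitrarily small. So some finite filter from $q$ to $q$ has a transfer operator $\mathcal L=\mathcal FR$ with a simple real eigenvalue greater than one.

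**Step 3: closing the loop.** For $\lambda\ge0$ and $f\in\mathcal S$, formula (7) also solves the node equation with input $e^{\lambda\tau}f(\tau)$. The solution is $e^{\lambda\tau}(R_\lambda f)(\tau)$, where $R_\lambda$ has the additional factor $\exp\big(\lambda(\varphi_{-y/(\kappa g_i)}(\tau)-\tau)\big)$ under the integral. The exponent is nonpositive and $O(\lambda y)$, so $\|R_\lambda-R\|=O(\lambda)$.

The filter thus maps $e^{\lambda\tau}f$ to $e^{\lambda\tau}\mathcal L_\lambda f$, where $\mathcal L_\lambda\to\mathcal L$ in norm as $\lambda\to0$. Fix a small $\lambda>0$ and a nonzero $f\in\mathcal S$ with $\mathcal L_\lambda f=\mu f$ and $\mu>1$.

Redirect every edge that reads the input vertex so that it reads the output node, and divide its weight by $\mu$. Both vertices have label $q$, so (5) still holds. The node signals generated by the input $e^{\lambda\tau}f$ now solve (6) for the closed network. They are not all zero, and they satisfy $v(\tau+\pi)=-e^{\lambda\pi}v(\tau)$.

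Every directed cycle uses a redirected edge, and so passes through a node whose weights sum to less than one. The network is therefore transient. ∎

### 8.3 Proof of Theorem 1

Consider one update, with estimate $p$, target $u$ and step size $\alpha\le1$. Put $\beta=\alpha/\sum_kp_k^{-1}$. By Section 3.3, the logits change by $\beta Q(u/p)$, and $\beta u_k/p_k\le\alpha$. Since $0\le e^y-1-y\le y^2$ on $[0,1]$, the new estimate $p'$ satisfies
$$p_k'\ \propto\ p_ke^{\beta u_k/p_k}=p_k+\beta u_k+\beta\xi_k,\qquad0\le\xi_k\le\alpha u_k.$$
Normalising, and using $\beta\le\alpha$, gives
$$p'=p+\beta\big(u-p+O(\alpha)\big),\qquad p_k'\ge\frac{p_k}{1+2\beta},\tag{9}$$
where the implied constant does not depend on $p$ or $u$.

Let $\beta_t(x)\le\alpha_t(x)$ be these effective step sizes. If $\sum_t\beta_t(x)<\infty$, then (9) bounds the coordinates of $\eta_t(x)$ away from zero. Then $\beta_t(x)\ge c\,\alpha_t(x)$ for some $c>0$, which contradicts $\sum_t\alpha_t(x)=\infty$. Thus the $\beta_t(x)$ also form a Robbins–Monro schedule.

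Define $W_0=0$ and
$$W_{t+1}(x)=(1-\beta_t(x))W_t(x)+\beta_t(x)\big(u_t-(\Pi_{\mathcal C}\mathcal T\eta_t)(x_t)\big).$$
An average of this form, with Robbins–Monro weights and bounded martingale-difference inputs, tends to zero almost surely (Tsitsiklis, 1994, Lemma 1).

The sequence $D_t=\eta_t-\eta_{\mathcal C}-W_t$ is bounded. By (9) and contractivity, almost surely
$$\|D_{t+1}(x)\|_{\ell_2}\le(1-\beta_t(x))\|D_t(x)\|_{\ell_2}+\beta_t(x)\Big(\sqrt\gamma\max_y\|D_t(y)\|_{\ell_2}+o(1)\Big).$$
Let $d=\limsup_t\max_y\|D_t(y)\|_{\ell_2}$. Since $\sum_t\beta_t(x)=\infty$ for every $x$, this inequality gives $d\le\sqrt\gamma\,d$. Hence $d=0$. ∎

### 8.4 Proof of Theorem 2

**Step 1: the MDP.** Take an $(\varepsilon/2)$-network from Proposition 1, and let $\kappa=\max_x\kappa_x$. The states are the nodes together with $K$ sinks $o_1,\dots,o_K$. Sink $o_k$ returns to itself with reward $(1-\gamma)z_k$, so $\eta_{\mathcal C}(o_k)=\delta_{z_k}$. The transitions from a node $x$ are as follows.

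| Successor | Reward | Probability |
|---|---|---|
| node $y$ | $j\Delta+(1-\gamma)z_1$ | $c_{xyj}\,\kappa_x/\kappa$ |
| sink $o_k$ | $(1-\gamma)z_k$ | $b_{x,k}\,\kappa_x/\kappa$ |
| $x$ itself | $(1-\gamma)z_1$ | $1-\kappa_x/\kappa$ |

If only $j=0$ occurs, all rewards lie in $[(1-\gamma)z_1,(1-\gamma)z_K]$.

On the nodes, $\eta_{\mathcal C}$ solves a linear system $\eta=\mathbf M_\gamma\eta+(\kappa_xb_x/\kappa)_x$, where $\mathbf M_\gamma$ collects the transitions between nodes and is continuous in $\gamma\le1$. By (5), the labels solve this system at $\gamma=1$. Each $S_j$ is non-expansive in the $\ell^1$ norm, so transience makes $I-\mathbf M_1$ invertible. Hence $\eta_{\mathcal C}(x)\to p_x\in\mathcal P^\circ$ as $\gamma\to1$.

It follows that the coefficients of the periodic system
$$\dot v_x=\kappa a_x(\tau)\,G(\eta_{\mathcal C}(x))\big((\mathbf M_\gamma v)_x-v_x\big)\tag{10}$$
converge to those of (6). The solution map of (6) over $[0,\pi]$ has the eigenvalue $-e^{\lambda\pi}$. So for all $\gamma$ close enough to $1$, the corresponding map of (10) has spectral radius greater than one. Fix such a $\gamma$.

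**Step 2: the step sizes.** The samples $\xi_t=(x_t,r_t,x_t')$ are independent and identically distributed on a finite set. Given a sample $\xi$ and a step size $\alpha$, the update of all the logits is a map $\theta\mapsto\theta+\alpha F_\xi(\theta)$, with $F_\xi$ smooth.

For each $\theta$, the determinant $\det(I+\alpha DF_\xi(\theta))$ is a nonzero polynomial in $\alpha$. By Fubini's theorem, for almost every $\alpha$ it is nonzero for all $\xi$ and almost all $\theta$. Call such $\alpha$ *regular*. An update with a regular step size is a local diffeomorphism outside a closed null set, so its preimages of null sets are null.

Let $N=|\mathcal X|$ and $\tau_t=(N\kappa)^{-1}\sum_{l<t}\alpha_l$, and put $a_x\equiv1$ at the sinks. Choose regular numbers
$$\bar\alpha_t(x)=\alpha_t\big(a_x(\tau_t)+o(1)\big)\in[(1-\varepsilon)\alpha_t,(1+\varepsilon)\alpha_t].$$
The series $\sum_t\bar\alpha_t(x)(\mathbf 1_{x_t=x}-1/N)$ converges almost surely, so this is a Robbins–Monro schedule.

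**Step 3: averaging.** Write $\vartheta$ for the logits at the nodes, and $\zeta\in\mathcal P^K$ for the estimates at the sinks. Let $\vartheta^*$ and $\zeta^*$ be their values at $\eta_{\mathcal C}$. The sinks evolve independently of $\vartheta$, and
$$\vartheta_{t+1}=\vartheta_t+\bar\alpha_t(x_t)H_{\xi_t}(\vartheta_t,\zeta_t),$$
where $H_\xi$ is smooth, and affine in $\zeta$.

Let $D_\xi=\partial_\vartheta H_\xi(\vartheta^*,\zeta^*)$ and $\bar D(\tau)=N\kappa\,\mathbb E[a_{x_t}(\tau)D_{\xi_t}]$. At the fixed point, the difference between target and estimate has conditional mean zero given $x_t$. The derivative of the factor $wJ\Psi$ therefore contributes nothing to $\bar D$. Consequently the substitution $v_x=J(\eta_{\mathcal C}(x))y_x$ turns $\dot y=\bar D(\tau)y$ into (10). The solution map $\Lambda$ of this equation over $[0,\pi]$ thus has spectral radius greater than one.

Let $t_n=\min\{t:\tau_t\ge n\pi\}$. We claim that almost surely the time-ordered products satisfy
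$$\prod_{t_n\le t<t_{n+1}}\big(I+\bar\alpha_t(x_t)D_{\xi_t}\big)\longrightarrow\Lambda.\tag{11}$$
To see this, write
$$\bar\alpha_t(x_t)D_{\xi_t}=(\tau_{t+1}-\tau_t)\big(\bar D(\tau_t)+o(1)\big)+\Xi_t,$$
where the $\Xi_t$ are independent, centred and $O(\alpha_t)$. The series $\sum_t\Xi_t$ converges almost surely.

The sum of $\alpha_t$ over the $n$th block tends to $\pi N\kappa$. Within a block, the partial products therefore have uniformly bounded norm and total variation. Summation by parts shows that the cumulative contribution of the $\Xi_t$ tends to zero, uniformly over the block. The remaining terms form an Euler scheme for $\dot y=\bar D(\tau)y$ with vanishing mesh, and Gronwall's inequality gives (11).

**Step 4: trapped trajectories form a null set.** We use the cone argument behind the stable manifold theorem, in the spirit of Lee et al. (2016).

Split the space of node logits into $\Lambda$-invariant subspaces $V^+\oplus V^-$, where $V^+\ne\{0\}$ corresponds to the eigenvalues of modulus greater than one. Choose $\nu>0$ and norms on the two subspaces such that
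$$\|\Lambda y^+\|\ge(1+4\nu)\|y^+\|,\qquad\|\Lambda y^-\|\le(1+\nu)\|y^-\|.$$
Give the direct sum the maximum of the two norms. Any matrix within $\nu$ of $\Lambda$ preserves the cone $\|y^+\|\ge\|y^-\|$, and expands its vectors by a factor of at least $1+3\nu$.

Fix a sample path on which (11) holds. Call a trajectory *trapped from $t_n$* if $(\vartheta_t,\zeta_t)$ lies in the closed ball of radius $\rho_0$ about $(\vartheta^*,\zeta^*)$ for all $t\ge t_n$. Take two such trajectories with the same sink logits at time $t_n$, and let $y_t$ be the difference of their node logits. By the mean value formula,
$$y_{t+1}=\big(I+\bar\alpha_t(x_t)(D_{\xi_t}+O(\rho_0))\big)y_t.$$
By (11), for $l\ge n$ we have $y_{t_{l+1}}=(\Lambda+O(\rho_0)+o(1))\,y_{t_l}$. Here the $o(1)$ term depends only on $l$ and the sample path. For large $l$, the constant in $O(\rho_0)$ depends on neither the sample path nor $(\alpha_t)$.

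Choose $\rho_0$ so that the $O(\rho_0)$ term is at most $\nu/2$. For all large $n$, a nonzero difference $y_{t_n}\in V^+$ would then grow without bound, which is impossible for trapped trajectories.

So for large $n$, the closed set of values $\theta_{t_n}$ that are trapped from $t_n$ meets each translate of $V^+\times\{0\}$ in at most one point. By Fubini's theorem it is null. By Step 2, its preimage at time $0$ is null too. Taking the union over large $n$, almost no initialisation is eventually trapped along this sample path.

A final application of Fubini's theorem shows that, for almost every $\theta_0$, the trajectory is almost surely not eventually trapped. Choose $\rho>0$ so that $\overline\ell_2(\eta,\eta_{\mathcal C})<\rho$ places $(\vartheta,\zeta)$ within $\rho_0$ of $(\vartheta^*,\zeta^*)$. Then $\limsup_t\overline\ell_2(\eta_t,\eta_{\mathcal C})\ge\rho$ almost surely. ∎
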